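\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}

\begin{document}
\title{\textbf{Optimal Byzantine Attacks on Distributed Bayesian Detection: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Kailkhura, Han, Brahma and Varshney on optimal Byzantine attacks against a fusion center (FC) that knows the attacking strategy and minimizes its probability of error. In their model, the sensors make conditionally i.i.d.\ 1-bit decisions, each sensor is Byzantine independently with probability $\alpha$, and the attacker chooses two flipping probabilities. The theorem states that always flipping is optimal for $\alpha\le 1/2$, and that blinding the FC is optimal for $\alpha>1/2$. We prove it in a few lines for every number of sensors. The FC can imitate a stronger attack by overwriting some of its data at random, so a weaker attack cannot do more harm. The proof uses no derivatives and no formula for the optimal fusion rule. For nondegenerate parameters, it also identifies all the optimal strategies. We further derive the companion theorem for the majority rule, under its original bound on $\alpha$, from a short convexity argument.
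\end{abstract}

\section{Introduction}
In a distributed detection network, $N$ sensors each reduce an observation to one bit, and a fusion center (FC) combines the bits to choose between two hypotheses~\cite{Varshney}. A sensor that has been captured by an adversary, called a Byzantine, may invert its bit before sending it. The adversary chooses the probability $P_{1,0}$ of turning a $0$ into a $1$ and the probability $P_{0,1}$ of turning a $1$ into a $0$.

We ask which choice causes the largest probability of error when the FC knows the choice and responds optimally. The apparent difficulty is that the best fusion rule changes with the attack, so that the attacker's objective is only piecewise smooth. We show that two attacks can be compared without computing the best response to either of them.

\subsection{Related Work}
Byzantine attacks on distributed detection were analyzed through the Kullback--Leibler divergence in~\cite{Marano,Rawat}, and for tree networks in~\cite{Tree}. Kailkhura, Han, Brahma and Varshney treated the Bayesian problem, using Chernoff information in~\cite{Asymptotic} and the exact probability of error in~\cite{Source}. In~\cite{Tree,Asymptotic,Source}, the optimality of always flipping is established by differentiating the performance metric and determining the sign of the derivative. The conclusion depends on the model. Simulations in~\cite{Abrardo} indicate that it can fail when the number of Byzantines is fixed and the FC observes them over several rounds.

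Our argument belongs to Blackwell's comparison of experiments~\cite{Blackwell}, whose elementary half says that randomizing the data cannot lower the Bayes risk. It is also known that raising the crossover probabilities of a binary channel gives a degraded channel, as long as their sum stays at most one; see~\cite[Sec.~III, item (iv)]{Pozza}. Neither idea is ours. Our contribution is to observe that they replace the analysis in~\cite{Source}. We prove directly what we need of both.

\subsection{Main Contributions}
We give a new proof of the main theorem of~\cite{Source}, which is the following.

\begin{theorem}[{\cite[Theorem 3]{Source}}]
\label{main}
In the model of Section~\ref{model}, suppose that the FC knows the attacking strategy and uses the optimal fusion rule. Then the probability of error is maximized by
\[
(P_{1,0},P_{0,1})=
\begin{cases}
(1,1) & \text{if } \alpha\le 1/2,\\
\text{any pair with } \alpha(P_{1,0}+P_{0,1})=1 & \text{if } \alpha>1/2.
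\end{cases}
\]
\end{theorem}

The only earlier proof known to us is the one in~\cite{Source}. It computes the optimal threshold $K^*$, differentiates the binomial tails with respect to each flipping probability, and finds an interval of thresholds on which both derivatives are positive. It then shows, by two chains of inequalities, that $\lceil K^*\rceil$ lies in this interval, and joins the smooth pieces by continuity. We need none of these steps. Our contributions are as follows.
\begin{itemize}
\item We prove Theorem~\ref{main} by one random overwriting of the reports, whose verification is a single line of algebra (Lemma~\ref{simulate}).
\item For $\alpha>0$ and nondegenerate sensors, we find all the optimal strategies (Theorem~\ref{all}). The list in Theorem~\ref{main} is complete for equal priors, but it need not be complete otherwise.
\item We reprove the result of~\cite{Source} for the majority rule under the same bound on $\alpha$ (Theorem~\ref{majoritythm}). One convexity lemma replaces two quasi-convexity lemmas and two appendices.
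\end{itemize}

Section~\ref{model} fixes the model and notation, and Section~\ref{blindsec} deals with blinding. Section~\ref{majority} treats the majority rule. Section~\ref{aware}, which does not depend on Section~\ref{majority}, proves Theorem~\ref{main}. Section~\ref{conclusion} contains closing remarks.

\section{Distributed Detection Model with Byzantines}
\label{model}
We use the model of~\cite{Source}. The hypotheses $H_0$ and $H_1$ have prior probabilities $P_0,P_1>0$, and there are $N\ge1$ nodes.

\subsection{Behavior of the Nodes}
Node $i$ makes a local decision $v_i\in\{0,1\}$. Given $H_k$, these decisions are independent and equal to $1$ with probability $q_k$. Here $q_0=P_f$ and $q_1=P_d$ are the local false alarm and detection probabilities, with $P_f<P_d$.

Each node is Byzantine with probability $\alpha\in[0,1]$, independently of everything else, and the FC does not know which nodes are Byzantine. An honest node reports $u_i=v_i$. Each Byzantine independently flips a $0$ with probability $P_{1,0}$ and a $1$ with probability $P_{0,1}$. We write
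\[
a=\alpha P_{1,0},\qquad b=\alpha P_{0,1},
\]
so that $(a,b)$ ranges over $[0,\alpha]^2$. Given $H_k$, the reports are i.i.d.\ with
\begin{equation}
\label{pi}
\pi_{1,k}=P(u_i=1\mid H_k)=a(1-q_k)+(1-b)q_k=a+(1-a-b)q_k .
\end{equation}

\subsection{Decision Making at the Fusion Center}
A fusion rule is a function that assigns a hypothesis to each report vector $\mathbf u\in\{0,1\}^N$. We denote its probability of error by $P_E$. The least value of $P_E$ over all fusion rules is
\begin{equation}
\label{risk}
R(a,b)=\sum_{\mathbf u}\min\{P_0P(\mathbf u\mid H_0),\,P_1P(\mathbf u\mid H_1)\},
\end{equation}
which is attained by the maximum a posteriori probability (MAP) rule. This is the objective in Theorem~\ref{main}. In~\cite{Source}, the MAP rule is written as a threshold test on the number of ones, and its error is denoted by $P_E(\lceil K^*\rceil)$.

The two constant rules have error probabilities $P_0$ and $P_1$. Hence
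\begin{equation}
\label{ceiling}
R(a,b)\le M:=\min\{P_0,P_1\}.
\end{equation}

\section{Attacking Strategies that Blind the Fusion Center}
\label{blindsec}
The FC is called blind if the reports have the same distribution under both hypotheses. The following observation is from~\cite{Source}.

\begin{lemma}
\label{blind}
The FC is blind if and only if $a+b=1$, and in that case $R(a,b)=M$. Such a strategy exists if and only if $\alpha\ge1/2$.
\end{lemma}
\begin{proof}
By \eqref{pi}, $\pi_{1,1}-\pi_{1,0}=(1-a-b)(P_d-P_f)$. When this vanishes, the two likelihoods in \eqref{risk} agree and the sum equals $M$. Finally, $a+b$ ranges over $[0,2\alpha]$.
\end{proof}

\section{Optimal Attacking Strategies against the Majority Rule}
\label{majority}
In this section only, the FC does not adapt to the attack. It decides $H_1$ when at least $K=\lceil (N+1)/2\rceil$ reports equal $1$, so that
\begin{equation}
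\label{pe}
P_E=P_0F(\pi_{1,0})+P_1\bigl(1-F(\pi_{1,1})\bigr),\qquad
F(x)=\sum_{i=K}^N\binom Ni x^i(1-x)^{N-i}.
\end{equation}
We adopt the assumption of~\cite{Source}, leaving aside the case $\alpha=0$, in which the strategy has no effect.

\begin{assumption}
\label{assume}
$N\ge2$ and $0<\alpha<\min\{1/2-P_f,\;1-m/P_d\}$, where $m=\frac{N}{2N-2}$.
\end{assumption}

The function $F$ is a beta distribution function, and it is classical that it is first convex and then concave. The assumption keeps $\pi_{1,0}$ in the convex part and $\pi_{1,1}$ in the concave part.

\begin{lemma}
\label{convex}
Under Assumption~\ref{assume}, the error $P_E$ of the majority rule is a strictly convex function of $(P_{1,0},P_{0,1})\in[0,1]^2$.
\end{lemma}
\begin{proof}
The derivative of the sum defining $F$ telescopes, and for $0<x<1$ we get
\[
F'(x)=N\binom{N-1}{K-1}x^{K-1}(1-x)^{N-K}>0,\qquad
\frac{F''(x)}{F'(x)}=\frac{K-1-(N-1)x}{x(1-x)}.
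\]
The number $(K-1)/(N-1)$ equals $1/2$ for odd $N$ and $m>1/2$ for even $N$. Thus $F$ is strictly convex on $[0,1/2]$ and strictly concave on $[m,1]$. By \eqref{pi} and the assumption,
\[
\pi_{1,0}\le\alpha+P_f<1/2,\qquad \pi_{1,1}\ge(1-\alpha)P_d>m.
\]
So \eqref{pe} is strictly convex in $(\pi_{1,0},\pi_{1,1})$. This pair is an affine function of $(P_{1,0},P_{0,1})$, with determinant $\alpha^2(P_f-P_d)\ne0$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{Source}}]
\label{majoritythm}
Under Assumption~\ref{assume}, every strategy $(P_{1,0},P_{0,1})$ that maximizes the error of the majority rule is one of $(1,0)$, $(0,1)$ and $(1,1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{convex}, every maximizer is a corner of the square. Passing from $(0,0)$ to $(1,1)$ raises $\pi_{1,0}$ by $\alpha(1-2P_f)>0$ and lowers $\pi_{1,1}$ by $\alpha(2P_d-1)>0$. This strictly increases \eqref{pe}, so $(0,0)$ is not a maximizer.
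\end{proof}

\subsection{Illustrative Example}
Let $N=3$, $P_f=0.1$, $P_d=0.9$ and $\alpha=0.1$, which satisfy Assumption~\ref{assume}. With coefficients rounded to four decimals, the errors at $(1,0)$, $(0,1)$ and $(1,1)$ are
\[
0.0946P_0+0.0228P_1,\qquad 0.0228P_0+0.0946P_1,\qquad 0.0855.
\]
These strategies are optimal for $P_0=0.9$, $0.1$ and $0.5$, respectively. Thus all three corners occur.

\section{Optimal Attacking Strategies against a Strategy-aware FC}
\label{aware}
We now let the FC respond optimally, so that the attacker maximizes $R(a,b)$ over $[0,\alpha]^2$.

\subsection{Imitating a Stronger Attack}
An FC that faces the attack $(a,b)$ can turn its reports into reports from a stronger attack $(a',b')$, without knowing the hypothesis.

\begin{lemma}
\label{simulate}
Let $0\le a\le a'$, $0\le b\le b'$ and $a+b<a'+b'\le1$. Then $R(a,b)\le R(a',b')$. The inequality is strict if $R(a,b)<M$.
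\end{lemma}
\begin{proof}
Put $c=(1-a'-b')/(1-a-b)\in[0,1)$. Under the attack $(a,b)$, let the FC treat each report as follows, using independent random choices of its own:
\begin{itemize}
\item keep it, with probability $c$;
\item overwrite it by $1$, with probability $a'-ca$;
\item overwrite it by $0$, with probability $b'-cb$.
\end{itemize}
These numbers are nonnegative, and their sum is $c(1-a-b)+a'+b'=1$. Given $H_k$, the resulting bits are independent, and each equals $1$ with probability
\[
(a'-ca)+c\,[a+(1-a-b)q_k]=a'+(1-a'-b')q_k .
\]
By \eqref{pi}, they are distributed exactly as the reports under the attack $(a',b')$. If the FC applies the MAP rule for $(a',b')$ to them, it therefore errs with probability $R(a',b')$.

For each fixed outcome of the FC's random choices, the whole procedure is a fusion rule applied to the original reports, so its error is at least $R(a,b)$. Averaging over the choices gives $R(a',b')\ge R(a,b)$.

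With probability $(1-c)^N>0$, every report is overwritten. The rule is then constant and its error is at least $M$. Hence the average exceeds $R(a,b)$ if $R(a,b)<M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\alpha\le1/2$, Lemma~\ref{simulate} with $a'=b'=\alpha$ shows that no other strategy does better than $(1,1)$. If $\alpha>1/2$, then by Lemma~\ref{blind} strategies with $\alpha(P_{1,0}+P_{0,1})=1$ exist, and each attains the upper bound \eqref{ceiling}.
\end{proof}

Lemma~\ref{simulate} also shows that, for $\alpha\le1/2$, the optimal error is nondecreasing in each flipping probability. This is the monotonicity property in~\cite[Lemma 6]{Source}. For $0<\alpha\le 1/2$, the increase is strict until the error reaches $M$.

\subsection{The Set of All Optimal Strategies}
The proof of Theorem~\ref{main} is complete. We next decide when it lists every optimal strategy.

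\begin{theorem}
\label{all}
Let $\alpha>0$ and $0<P_f<P_d<1$, and let $S$ be the set of strategies for which
\begin{equation}
\label{criterion}
\bigl[P_1\pi_{1,1}^N-P_0\pi_{1,0}^N\bigr]\,
\bigl[P_1(1-\pi_{1,1})^N-P_0(1-\pi_{1,0})^N\bigr]\ge0 .
\end{equation}
If $S$ is nonempty, it is the set of optimal strategies against a strategy-aware FC. If $S$ is empty, then $\alpha<1/2$ and $(1,1)$ is the only optimal strategy. In particular, for $P_0=P_1$ the optimal strategies are exactly those in Theorem~\ref{main}.
\end{theorem}
\begin{proof}
We first show that \eqref{criterion} is equivalent to $R(a,b)=M$. Both hold if $a+b=1$. Otherwise $\pi_{1,0},\pi_{1,1}\in(0,1)$, and the likelihood ratio of $\mathbf u$ is monotone in its number of ones. Now $R(a,b)=M$ means that a constant rule is optimal, that is, $P_1P(\mathbf u\mid H_1)-P_0P(\mathbf u\mid H_0)$ does not take both a positive and a negative value. By monotonicity, it is enough to test the all-ones and all-zeros vectors, which gives \eqref{criterion}.

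If $S$ is nonempty, the claim follows from \eqref{ceiling}. If $S$ is empty, then $\alpha<1/2$ by Lemma~\ref{blind}, and Lemma~\ref{simulate} gives $R(a,b)<R(\alpha,\alpha)$ for all $(a,b)\ne(\alpha,\alpha)$.

For $P_0=P_1$, the product in \eqref{criterion} is negative unless $\pi_{1,0}=\pi_{1,1}$. So $S$ consists of the strategies with $\alpha(P_{1,0}+P_{0,1})=1$.
\end{proof}

\subsection{Illustrative Examples}
We take the parameters used in~\cite{Source}, namely $N=11$, $P_d=0.6$, $P_f=0.4$, $P_0=0.4$ and $P_1=0.6$.

For $\alpha=0.4$, the optimal strategy $(1,1)$ gives $\pi_{1,0}=0.48$ and $\pi_{1,1}=0.52$. Since $(12/13)^{11}<2/3=P_0/P_1$, condition \eqref{criterion} fails. The largest error is therefore below $M$, and $(1,1)$ is the only optimal strategy.

For $\alpha=0.8$, the strategy $(0.6,0.6)$ gives $\pi_{1,0}=0.496$ and $\pi_{1,1}=0.504$. Every likelihood ratio is at least $(62/63)^{11}\ge52/63>2/3$, so the MAP rule always decides $H_1$ and errs with probability $M=0.4$. This strategy is optimal although $\alpha(P_{1,0}+P_{0,1})=0.96$. Thus, for unequal priors, Theorem~\ref{main} cannot in general be read as an exhaustive list.

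\section{Conclusion and Future Work}
\label{conclusion}
We proved the optimal attack theorem of~\cite{Source} by observing that, for $\alpha\le1/2$, an FC that faces any known flipping strategy can imitate the always-flip strategy. The same argument gave the condition for uniqueness, and convexity gave the corresponding theorem for the majority rule. The imitation uses the conditional independence of the reports. This independence is lost when the same Byzantines report over several rounds, as in~\cite{Abrardo}, and it would be interesting to know which attacks can still be imitated in that setting.

\end{document}
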